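\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title[Limit theorems for free multiplicative convolutions]{An elementary proof of the limit theorems for free multiplicative convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the criteria of Bercovici and Wang for the weak convergence of free multiplicative convolutions in an infinitesimal triangular array, on $(0,+\infty)$ and on the unit circle, including convergence to Haar measure. All three criteria come from one expansion of the $\Sigma$-transform, which is read off from the equation defining that transform. The argument uses a real variable on the half-line and formal power series on the circle.
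\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be either the half-line $\R_{+}=(0,+\infty)$ or the unit circle $\T$, and let $X$ and $Y$ be free random variables whose distributions $\mu$ and $\nu$ are carried by $G$. The free multiplicative convolution $\mu\boxtimes\nu$ is the law of $X^{1/2}YX^{1/2}$ in the first case and of $XY$ in the second. We consider the products
\begin{equation}\label{eq:row}
\nu_{n}=\nu_{n1}\boxtimes\nu_{n2}\boxtimes\cdots\boxtimes\nu_{nk_{n}}\boxtimes\delta_{\alpha_{n}},
\end{equation}
where $\alpha_{n}\in G$ and the probability measures $\nu_{nk}$ on $G$ form an \emph{infinitesimal} array, that is,
\[
\lim_{n\to\infty}\max_{1\le k\le k_{n}}\nu_{nk}(\{t\in G:|t-1|\ge\varepsilon\})=0,\qquad\varepsilon>0.
\]
The question is when $\nu_{n}$ converges weakly to a prescribed $\boxtimes$-infinitely divisible law.

Bercovici and Pata \cite{BP} answered it on $\R_{+}$ for identically distributed rows. Bercovici and Wang \cite[Theorems 3.3, 4.3 and 4.4]{BW} answered it for arbitrary infinitesimal arrays on both groups, and Chistyakov and G\"otze \cite{CG} obtained criteria from their analytic definition of $\boxtimes$. The proof in \cite{BW} starts from an approximation of the $S$-transform on complex disks, imported from \cite{BP,BB}. The errors are summed by showing that certain auxiliary functions take values in a sector and applying a comparison lemma for arrays of complex numbers. Normal families are used to pass to the limit, and the case of Haar measure also calls on the free Hin\v{c}in theorem of \cite{BB}. Anshelevich, Wang and Zhong \cite[Section 3]{AWZ} later gave a short derivation of the approximation on the half-line, where they also allow an atom at zero. They still take the sector estimate and the comparison lemma from \cite{BW}.

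Here we prove the three theorems of \cite{BW}, with their original hypotheses, without these tools. The starting point is an exact identity: if $s=\Sigma_{\mu}(w)$, then
\begin{equation}\label{eq:intro}
1-\frac{1}{s}=(1-w)\int_{G}\frac{1-t}{1-tws}\,d\mu(t).
\end{equation}
For a centered measure close to $\delta_{1}$, it gives $\log s$ with a quadratic error. It makes sense for real $w<0$ on the half-line and for an indeterminate $w$ on the circle. In these two settings $\Sigma_{\mu}$ is automatically defined, so no domain of analyticity has to be controlled. The errors add up to a vanishing fraction of a single number $V_{n}$. This number is controlled by two real values of $\Sigma_{\nu_{n}}$ on the half-line, and by the first moment of $\nu_{n}$ on the circle. From free probability we use only the multiplicativity of $\Sigma$ and the formula that defines the limit laws.

The general plan of centering and then linearizing is the classical method of accompanying laws \cite{GK}, and it is also the plan of \cite{BW}. The centering estimate in Lemma \ref{lem:center} and the algebraic identity \eqref{eq:kernel} appear in \cite{BW}; we prove the estimate for both groups at once. For earlier work with these transforms as functions of a real variable, see \cite{HM,AH}. C\'ebron \cite[Theorem 3.8]{C} used formal power series for identically distributed rows on $\T$, and Kargin \cite{K} proved convergence to Haar measure by estimating moments through the $S$-transform.

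Section 2 recalls the $\Sigma$-transform and establishes the expansion. The criterion on $\R_{+}$ is deduced in Section 3, and the two criteria on $\T$ in Section 4.

\section{Preliminaries}

Let $\M_{+}$ be the set of Borel probability measures on $\R_{+}$, and let $\M_{\T}^{\times}$ be the set of those on $\T$ whose first moment is not zero. We write $\M$ for whichever class corresponds to $G$. For $\mu\in\M$, define $\eta_{\mu}$ and $\Sigma_{\mu}$ by
\begin{equation}\label{eq:def}
\int_{G}\frac{d\mu(t)}{1-tz}=\frac{1}{1-\eta_{\mu}(z)},\qquad\Sigma_{\mu}(w)=\frac{\eta_{\mu}^{-1}(w)}{w}.
\end{equation}
These formulas are read as follows throughout the paper.
\begin{itemize}
\item If $G=\R_{+}$, then $z$ and $w$ are negative numbers. The integral increases strictly and continuously from $0$ to $1$ on $(-\infty,0)$. Hence $\eta_{\mu}$ is an increasing homeomorphism of $(-\infty,0)$, and $\Sigma_{\mu}>0$. Limits and estimates are meant \emph{for each fixed $w<0$}.
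\item If $G=\T$, then $z$ and $w$ are indeterminates. The formal series $\eta_{\mu}(z)=z\int t\,d\mu(t)+\cdots$ has a compositional inverse, and $\Sigma_{\mu}(0)=1/\int t\,d\mu(t)$. Limits and estimates are meant \emph{for each fixed coefficient}.
\end{itemize}
In terms of Voiculescu's $S$-transform, $\Sigma_{\mu}(w)=S_{\mu}(w/(1-w))$. Note that $\Sigma_{\delta_{\alpha}}=1/\alpha$.

We quote two facts from \cite{V,BV92,BV93}. First, $\M$ is closed under $\boxtimes$, and
\begin{equation}\label{eq:mult}
\Sigma_{\mu\boxtimes\nu}=\Sigma_{\mu}\Sigma_{\nu},\qquad\mu,\nu\in\M.
\end{equation}
Second, the $\boxtimes$-infinitely divisible laws in $\M$ are the measures $\nu_{\boxtimes}^{\gamma,\sigma}$ with $\Sigma$-transform $\exp u_{\gamma,\sigma}$, where
\[
u_{\gamma,\sigma}(w)=
\begin{cases}
\displaystyle\gamma+\int_{[0,+\infty]}\frac{1+tw}{w-t}\,d\sigma(t), & G=\R_{+},\\[3ex]
\displaystyle-i\gamma+\int_{\T}\frac{1+tw}{1-tw}\,d\sigma(t), & G=\T.
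\end{cases}
\]
Here $\gamma$ is any real number and $\sigma$ is any finite positive Borel measure on $[0,+\infty]$ or on $\T$, respectively. Integrands are always extended to $t=+\infty$ by continuity.

The next two lemmas are standard (compare \cite{BV92,BV93}). We include the proofs, which are brief in the form needed here.

\begin{lem}\label{lem:unique}
A finite Borel measure $\rho$ on $[0,+\infty]$ is determined by the integrals $\int\frac{t+1}{t-w}\,d\rho(t)$, $-2<w<-1$.
\end{lem}

\begin{proof}
The integral equals $\sum_{j\ge0}(1+w)^{j}\int(1+t)^{-j}\,d\rho(t)$, and the polynomials in $(1+t)^{-1}$ are dense in $C[0,+\infty]$.
\end{proof}

\begin{lem}\label{lem:cont}
Let $\mu_{n},\mu\in\M$. Then $\mu_{n}\to\mu$ weakly if and only if $\Sigma_{\mu_{n}}\to\Sigma_{\mu}$.
\end{lem}

\begin{proof}
On $\T$, weak convergence is convergence of moments. By \eqref{eq:def}, the first $N$ moments and the first $N$ coefficients of $\Sigma$ are continuous functions of each other, as long as the first moment is not zero.

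On $\R_{+}$, the conditions $\Sigma_{\mu_{n}}\to\Sigma_{\mu}$ and $\eta_{\mu_{n}}\to\eta_{\mu}$ are equivalent, because inversion of increasing homeomorphisms preserves pointwise convergence. Weak convergence clearly gives $\eta_{\mu_{n}}\to\eta_{\mu}$. Conversely, suppose that $\eta_{\mu_{n}}\to\eta_{\mu}$. Since $\frac{t+1}{t-w}=1-\frac{1+z}{1-tz}$ for $z=1/w$, Lemma \ref{lem:unique} shows that $\mu$ is the only cluster point of $\{\mu_{n}\}$ on the compact space $[0,+\infty]$. Thus $\mu_{n}\to\mu$ weakly on $[0,+\infty]$, and hence on the open subset $\R_{+}$, which carries all these measures.
\end{proof}

To treat the two groups together, define functions $p$, $q$ and $K$ by
\[
\begin{array}{c|ccc}
G & p(t) & q(t) & K(w,t)\\ \hline
\rule{0pt}{4.5ex}\R_{+} & \quad\dfrac{1-t^{2}}{1+t^{2}}\quad & \quad\dfrac{(t-1)^{2}}{t^{2}+1}\quad & \quad\dfrac{t+w}{tw-1}\quad\\[2.5ex]
\T & -i\Im t & 1-\Re t & \dfrac{1+tw}{1-tw}
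\end{array}
\]
In both cases, clearing denominators shows that
\begin{equation}\label{eq:kernel}
\frac{(1-w)(1-t)}{1-tw}=p(t)+K(w,t)q(t).
\end{equation}

Fix $\tau>0$, with $\tau<\pi$ if $G=\T$, and put $A=\{t\in G:|\log t|<\tau\}$, where $\log$ is the principal branch. (Nothing below changes if endpoints are added to $A$.) For $\mu\in\M$, set
\begin{equation}\label{eq:center}
b=\exp\int_{A}\log t\,d\mu(t),\qquad d\mu^{\circ}(t)=d\mu(bt),\qquad v=\int_{G}q\,d\mu^{\circ}.
\end{equation}
Thus $\mu^{\circ}\in\M$ is the image of $\mu$ under $t\mapsto t/b$, and $\Sigma_{\mu^{\circ}}=b\Sigma_{\mu}$ by \eqref{eq:def}. The functions $1_{A}\log$ and $q$ are bounded and tend to zero at $1$. Consequently,
\[
b\to1,\qquad\mu^{\circ}\to\delta_{1},\qquad v\to0\qquad\text{as }\mu\to\delta_{1}\text{ weakly}.
\]
An estimate \emph{as $\mu\to\delta_{1}$} is one that holds in a weak neighborhood of $\delta_{1}$ in $\M$. The neighborhood and the implied constant may depend on $\tau$ and on the fixed point $w$ or the fixed coefficient.

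\begin{lem}\label{lem:center}
As $\mu\to\delta_{1}$, we have $\int_{G}p\,d\mu^{\circ}=O(v)$.
\end{lem}

\begin{proof}
The function $y(t)=1_{A}(t)\log t-\log b$ has integral zero with respect to $\mu$, so
\[
\int_{G}p\,d\mu^{\circ}=\int_{G}\bigl[p(t/b)+y(t)\bigr]\,d\mu(t).
\]
It suffices to show that the integrand is $O(q(t/b))$, uniformly in $t$, when $|\log b|<\tau/2$. If $|\log(t/b)|\ge\tau/2$, the integrand has modulus at most $1+2\tau$, while $q(t/b)$ is bounded away from zero. If $|\log(t/b)|<\tau/2$, then $t\in A$ and the integrand equals $(p+\log)(t/b)$. But $p+\log=O(q)$ on $A$. Indeed, in the coordinate $e^{x}$ or $e^{ix}$, $|x|<\tau$, this says that $x-\tanh x=O(1-1/\cosh x)$ or that $x-\sin x=O(1-\cos x)$.
\end{proof}

We come to the main step. On $\T$, the logarithm of a formal series is taken with the principal value in its constant term.

\begin{prop}\label{prop:main}
As $\mu\to\delta_{1}$, we have
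\[
\log\Sigma_{\mu^{\circ}}(w)=\int_{G}p\,d\mu^{\circ}+\int_{G}K(w,t)q(t)\,d\mu^{\circ}(t)+O(v^{2}).
\]
\end{prop}

\begin{proof}
Let $\ell$ be the left side, let $h(w)$ be the sum of the two integrals, and put $z=we^{\ell}$. Then $\eta_{\mu^{\circ}}(z)=w$, so
\[
\int_{G}\frac{d\mu^{\circ}(t)}{1-tz}=\frac{1}{1-w},\qquad\int_{G}\frac{t\,d\mu^{\circ}(t)}{1-tz}=\frac{e^{-\ell}}{1-w}.
\]
The second equation comes from the first by subtracting $1$ and dividing by $z$. Their difference gives \eqref{eq:intro} for $\mu^{\circ}$, and by \eqref{eq:kernel} it can be written as
\begin{equation}\label{eq:exact}
h(z)=\frac{1-z}{1-w}\,(1-e^{-\ell}).
\end{equation}

If $G=\R_{+}$, fix $w<0$ and let $\|\cdot\|$ be the absolute value. If $G=\T$, fix $N$, calculate modulo $w^{N}$, and let $\|\cdot\|$ be the sum of the moduli of the $N$ coefficients; this norm is submultiplicative. Since $\mu^{\circ}\to\delta_{1}$, Lemma \ref{lem:cont} gives $\|\ell\|\to0$. Hence $z-w=O(\|\ell\|)$, and \eqref{eq:exact} becomes
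\[
h(z)=\ell\,\bigl(1+O(\|\ell\|)\bigr).
\]

On the other hand, $K(w,t)$ is bounded in $t$, so $h(w)=O(v)$ by Lemma \ref{lem:center}. The difference $K(z,t)-K(w,t)$ equals
\[
\frac{(w-z)(1+t^{2})}{(1-tz)(1-tw)}\quad\text{on }\R_{+},\qquad\frac{2t(z-w)}{(1-tz)(1-tw)}\quad\text{on }\T.
\]
It is $O(\|\ell\|)$ uniformly in $t$, and therefore $h(z)=h(w)+O(v\|\ell\|)$. Comparing the two expressions for $h(z)$, we obtain
\[
\ell=\bigl(1+O(\|\ell\|)\bigr)\bigl(h(w)+O(v\|\ell\|)\bigr)=h(w)+O(v\|\ell\|).
\]
In particular $\ell=O(v)$, so the last error is $O(v^{2})$.
\end{proof}

Now let $\{\nu_{nk}\}\subset\M$ be an infinitesimal array, let $\alpha_{n}\in G$, and define $\nu_{n}$ by \eqref{eq:row}. Let $b_{nk}$, $\nu_{nk}^{\circ}$ and $v_{nk}$ be the objects \eqref{eq:center} for $\mu=\nu_{nk}$, and put
\[
V_{n}=\sum_{k=1}^{k_{n}}v_{nk},\qquad L_{n}=-\log\alpha_{n}+\sum_{k=1}^{k_{n}}\bigl[\log\Sigma_{\nu_{nk}^{\circ}}-\log b_{nk}\bigr].
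\]
By \eqref{eq:mult}, $\Sigma_{\nu_{n}}=\exp L_{n}$. Infinitesimality means that each weak neighborhood of $\delta_{1}$ contains the whole $n$th row once $n$ is large. Thus Proposition \ref{prop:main} applies uniformly in $k$, and $\max_{k}v_{nk}\to0$. Since $\sum_{k}v_{nk}^{2}\le V_{n}\max_{k}v_{nk}$, summation yields
\begin{equation}\label{eq:sum}
\begin{split}
L_{n}(w)={}&-\log\alpha_{n}+\sum_{k=1}^{k_{n}}\left[\int_{G}p\,d\nu_{nk}^{\circ}-\log b_{nk}\right]\\
&+\sum_{k=1}^{k_{n}}\int_{G}K(w,t)q(t)\,d\nu_{nk}^{\circ}(t)+o(V_{n}).
\end{split}
\end{equation}
Here $o(V_{n})$ stands for $V_{n}$ times a sequence tending to zero. No bound on $V_{n}$ has been assumed.

\section{Free Multiplicative Convolution on $\R_{+}$}

Let $G=\R_{+}$, and write $d\nu_{nk}^{\circ}(1/t)$ for the image of $\nu_{nk}^{\circ}$ under $t\mapsto1/t$. Define
\begin{align*}
d\sigma_{n}(t)&=\sum_{k=1}^{k_{n}}\frac{(t-1)^{2}}{t^{2}+1}\,d\nu_{nk}^{\circ}\left(\frac{1}{t}\right),\\
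\gamma_{n}&=-\log\alpha_{n}+\sum_{k=1}^{k_{n}}\left[\int_{0}^{\infty}\frac{t^{2}-1}{t^{2}+1}\,d\nu_{nk}^{\circ}\left(\frac{1}{t}\right)-\log b_{nk}\right].
\end{align*}
We have $p(1/t)=-p(t)$, $q(1/t)=q(t)$ and $K(w,1/t)=(1+tw)/(w-t)$. Hence $\sigma_{n}$ has total mass $V_{n}$, and \eqref{eq:sum} reads
\begin{equation}\label{eq:line}
L_{n}(w)=u_{\gamma_{n},\sigma_{n}}(w)+o(V_{n}),\qquad w<0.
\end{equation}

\begin{thm}[{\cite[Theorem 3.3]{BW}}]\label{thm:line}
Let $\{\nu_{nk}\}\subset\M_{+}$ be an infinitesimal array and let $\{\alpha_{n}\}\subset\R_{+}$. Given $\gamma\in\R$ and a finite positive Borel measure $\sigma$ on $[0,+\infty]$, the following conditions are equivalent.
\begin{enumerate}
\item $\nu_{n}\to\nu_{\boxtimes}^{\gamma,\sigma}$ weakly.
\item $\sigma_{n}\to\sigma$ weakly on $[0,+\infty]$, and $\gamma_{n}\to\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
The functions $L_{n}$ and $u_{\gamma,\sigma}$ are real. By Lemma \ref{lem:cont}, condition (1) therefore says that $L_{n}(w)\to u_{\gamma,\sigma}(w)$ for every $w<0$. If (2) holds, then $V_{n}$ is bounded and $u_{\gamma_{n},\sigma_{n}}\to u_{\gamma,\sigma}$, so \eqref{eq:line} gives (1).

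Suppose that (1) holds. For every pair of parameters $(\gamma',\sigma')$, subtraction gives
\begin{equation}\label{eq:diff}
u_{\gamma',\sigma'}(w)-u_{\gamma',\sigma'}(-1)=-(1+w)\int_{[0,+\infty]}\frac{t+1}{t-w}\cdot\frac{1+t^{2}}{(1+t)^{2}}\,d\sigma'(t).
\end{equation}
When $w=-2$, both factors under the integral are at least $1/2$. So \eqref{eq:line} implies
\[
L_{n}(-2)-L_{n}(-1)\ge\left(\tfrac{1}{4}+o(1)\right)V_{n}.
\]
The left side converges, and thus $V_{n}$ is bounded. By \eqref{eq:line} again, $u_{\gamma_{n},\sigma_{n}}\to u_{\gamma,\sigma}$. The measures $\sigma_{n}$ have bounded mass on a compact space, and each of their cluster points equals $\sigma$ by \eqref{eq:diff} and Lemma \ref{lem:unique}. Hence $\sigma_{n}\to\sigma$. Finally, $\gamma_{n}=u_{\gamma_{n},\sigma_{n}}(-1)-u_{0,\sigma_{n}}(-1)\to\gamma$.
\end{proof}

\section{Free Multiplicative Convolution on $\T$}

Let $G=\T$, and define
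\begin{align*}
d\sigma_{n}(t)&=\sum_{k=1}^{k_{n}}(1-\Re t)\,d\nu_{nk}^{\circ}(t),\\
\gamma_{n}&=\arg\alpha_{n}+\sum_{k=1}^{k_{n}}\left[\int_{\T}\Im t\,d\nu_{nk}^{\circ}(t)+\arg b_{nk}\right].
\end{align*}
Again $\sigma_{n}$ has total mass $V_{n}$. Write $L_{n}(w)=\sum_{j\ge0}a_{nj}w^{j}$. Since $K(w,t)=1+2\sum_{j\ge1}t^{j}w^{j}$, formula \eqref{eq:sum} reads
\begin{equation}\label{eq:circle}
a_{n0}=-i\gamma_{n}+V_{n}+o(V_{n}),\qquad a_{nj}=2\int_{\T}t^{j}\,d\sigma_{n}(t)+o(V_{n}),\quad j\ge1.
\end{equation}

\begin{thm}[{\cite[Theorem 4.3]{BW}}]\label{thm:circle}
Let $\{\nu_{nk}\}\subset\M_{\T}^{\times}$ be an infinitesimal array and let $\{\alpha_{n}\}\subset\T$. Given $\gamma\in\R$ and a finite positive Borel measure $\sigma$ on $\T$, the following conditions are equivalent.
\begin{enumerate}
\item $\nu_{n}\to\nu_{\boxtimes}^{\gamma,\sigma}$ weakly.
\item $\sigma_{n}\to\sigma$ weakly on $\T$, and $e^{i\gamma_{n}}\to e^{i\gamma}$.
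\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:cont}, condition (1) says that $\exp L_{n}\to\exp u_{\gamma,\sigma}$. Factoring out the constant terms and taking formal logarithms, we see that this is equivalent to
\begin{equation}\label{eq:coeff}
e^{a_{n0}}\to e^{-i\gamma+\sigma(\T)},\qquad a_{nj}\to2\int_{\T}t^{j}\,d\sigma(t),\quad j\ge1.
\end{equation}
Since $|e^{a_{n0}}|=e^{(1+o(1))V_{n}}$, condition \eqref{eq:coeff} forces $V_{n}$ to be bounded. So does (2). We may therefore assume that $V_{n}$ is bounded, and then the errors in \eqref{eq:circle} tend to zero. Now \eqref{eq:coeff} says exactly that $e^{i\gamma_{n}}\to e^{i\gamma}$ and $\int t^{j}\,d\sigma_{n}\to\int t^{j}\,d\sigma$ for all $j\ge0$. By conjugation and the density of trigonometric polynomials, this is (2).
\end{proof}

It remains to consider the Haar probability measure $m$ on $\T$, which does not belong to $\M_{\T}^{\times}$. Formula \eqref{eq:circle} covers this case too, because it holds for unbounded $V_{n}$.

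\begin{thm}[{\cite[Theorem 4.4]{BW}}]\label{thm:haar}
Let $\{\nu_{nk}\}\subset\M_{\T}^{\times}$ be an infinitesimal array and let $\{\alpha_{n}\}\subset\T$. The following conditions are equivalent.
\begin{enumerate}
\item $\nu_{n}\to m$ weakly.
\item $V_{n}=\sum_{k=1}^{k_{n}}\int_{\T}(1-\Re t)\,d\nu_{nk}^{\circ}(t)\to+\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
The first moment of $\nu_{n}$ is $e^{-a_{n0}}$, which has modulus $e^{-(1+o(1))V_{n}}$. Thus (1) implies (2).

Suppose that (2) holds, and put $T_{n}=1/\Sigma_{\nu_{n}}=\exp(-L_{n})$. The coefficient of $w^{j}$ in $T_{n}$ is $e^{-a_{n0}}$ times a fixed polynomial of degree $j$ in $a_{n1},\dots,a_{nj}$. By \eqref{eq:circle} it is $O(V_{n}^{j}e^{-V_{n}/2})$, so $T_{n}\to0$. The definition of $\Sigma_{\nu_{n}}$ gives
\[
\eta_{\nu_{n}}(z)=z\,T_{n}(\eta_{\nu_{n}}(z)).
\]
The series $\eta_{\nu_{n}}$ has no constant term, and each of its coefficients is bounded in $n$, being a fixed polynomial in the moments of $\nu_{n}$. Hence every coefficient on the right tends to zero. By \eqref{eq:def}, $\int t^{j}\,d\nu_{n}\to0$ for all $j\ge1$, which is (1).
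\end{proof}

\end{document}
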